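# UNIVERSAL LIST DENOISING FOR FINITE-STATE ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown stationary ergodic signal is observed through modulo-$M$ additive noise. The noise is a known hidden Markov process whose state chain is irreducible, aperiodic and has $C$ states. We drop the usual assumption that the block channel matrices are invertible, and ask how many reconstructions a denoiser must output for one of them to reach the Bayes risk asymptotically. The answer is a dichotomy. If the noise contains no *pad* (for binary noise, a parity check whose values along an arithmetic progression are independent fair bits), then at most $C$ ergodic sources share an output law, and $2C-1$ reconstructions suffice for every finite-window loss. If it contains a pad, then every fixed list size fails for some finite-window loss. The bound $2C-1$ is attained when $C$ is a power of two. We also consider a single denoiser competing with sliding windows of fixed, sufficiently large order. One singular block matrix forces minimax regret of order at least $(\log n)^{-1/2}$ for some single-letter loss. This is the exact order under Hamming loss for a family of burst noise channels whose block matrices are all singular.

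## 1. Introduction

The discrete universal denoiser (DUDE) of [14] attains the optimum distribution-dependent performance for every stationary source, provided the channel is known, memoryless and of full rank. Zhang and Weissman [15] extended it to noise with memory. They assumed that the channel matrix of every block length is invertible, and argued that this assumption is necessary. Efficient implementations were given in [6], and causal filtering in finite-state noise was discussed in [9] under a single-letter invertibility assumption. When the output law does not determine the posterior, as happens under channel uncertainty, a minimax criterion was proposed in [4]. For countable families of i.i.d. models, identifiability of the posterior was recently shown to govern universality [3].

Simple channels with memory violate the invertibility assumption. If the noise is a symmetric binary Markov chain, which models polarity slips, then every block matrix annihilates a subspace of at least half the dimension. Yet the evident ambiguity, between a signal and its complement, amounts to a single bit. In this work we ask how much is missing for a general finite-state noise. In the spirit of list decoding [1], the denoiser may output several reconstructions and is judged by the best one. Lists whose size grows without bound, however slowly, always suffice, since one can list all sliding-window rules of a slowly growing order. The question is when a *bounded* list suffices, and how large it must be.

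We show that the only obstruction to a list size that works for all finite-window losses is a pad, which is a linear one-time pad hidden in the noise. Without a pad, noise with $C$ states maps at most $C$ ergodic sources to any output law. This is an analogue, for noisy channels, of the theorem that a sliding-block code either collapses a diamond or is bounded-to-one [7], [8, Chapter 8]. The list size that results is not $C$ but $2C-1$, and the additional entries can be necessary. For the polarity-slip channel with slip probability below $1/2$, at most two sources can be confused, but three reconstructions are needed.

Section 2 describes the setting and the denoiser, states the main theorem, and extends its direct part to some channels with intersymbol interference. Section 3 proves the two converse parts. Section 4 turns to a single denoiser. It shows that invertibility is not necessary for universality, but is necessary for polynomially small regret under all losses. Section 5 concludes, and the appendices contain the remaining proofs.

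## 2. Denoising with a Bounded List

### 2-A. Problem Setting

Let $\mathcal A=\mathbb Z_M$, and let $T$ be the shift on $\mathcal A^{\mathbb Z}$, $(Tx)_i=x_{i+1}$. The denoiser observes $Z^n=(Z_1,\dots,Z_n)$, where $Z_i=X_i+N_i$ and $N$ is independent of $X$. The law $\nu$ of $N$ is known, stationary, and given by

$$\Pr(N_1=a_1,\dots,N_n=a_n)=\pi Q_{a_1}\cdots Q_{a_n}\mathbf 1. \tag{1}$$

Here the $Q_a$ are nonnegative $C\times C$ matrices, $P=\sum_aQ_a$ is an irreducible aperiodic stochastic matrix, and $\pi$ is its stationary distribution. This model is assumed throughout. A source with law $\mu$ produces the output law $\mu*\nu$.

We use two standard properties of such noise.

- **(M)** There are $K$ and $\vartheta<1$ such that the joint law of the restrictions of $N$ to $r$ intervals, at mutual distances at least $m$, is within $rK\vartheta^m$ in total variation of the product of their laws.
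- **(H)** For each $k$ there is $K_k$ such that, if $g_i$ is a real function of $N_{i-k}^{i+k}$ with $|g_i|\le c_i$, then
$$\Pr\Big(\Big|\sum_{i=1}^n(g_i-Eg_i)\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{K_k\sum_ic_i^2}\Big).$$

The second follows from the bounded-differences inequality for Markov chains [11].

A *loss* is a real function $\Lambda(x,b)$ of a finite window $x_{-k_0}^{k_0}$ and of a symbol $b$ in a finite reconstruction alphabet $\mathcal B$. It is *single-letter* if $k_0=0$. Put

$$L(x,b^n)=\frac1n\sum_{i=1}^n\Lambda(T^ix,b_i).$$

A *rule of order $k$* is a map $f:\mathcal A^{2k+1}\to\mathcal B$. Sliding it along $Z^n$, extended by zeros, gives a reconstruction $f(Z^n)\in\mathcal B^n$. For a stationary source law $\mu$, let

$$r(\mu,f)=E\Lambda\big(X,f(Z_{-k}^k)\big),\qquad D(\mu)=\inf_f r(\mu,f),$$

where the infimum is over rules of all orders. Thus $D(\mu)$ is the Bayes risk, the benchmark of [14, 15].

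An *$\ell$-list denoiser* assigns to each $z^n$, for each $n$, a set $\mathcal L(z^n)\subset\mathcal B^n$ of at most $\ell$ reconstructions. It is *universal* if, for every stationary ergodic $\mu$ and every $\varepsilon>0$,

$$\Pr\Big(\min_{b^n\in\mathcal L(Z^n)}L(X,b^n)>D(\mu)+\varepsilon\Big)\longrightarrow0. \tag{2}$$

A *check* is a finitely supported $w\in\mathcal A^{\mathbb Z}$, and $w^{(j)}$ denotes its translate by $j$ places to the right. With $\omega=\exp(2\pi\sqrt{-1}/M)$, put $\chi_w(x)=\omega^{\sum_iw_ix_i}$ and $\hat\mu(w)=\int\chi_w\,d\mu$. A finite word is identified with the check obtained by placing it on the coordinates $0,1,\dots$. We have $\widehat{\mu*\nu}=\hat\mu\,\hat\nu$, and for a word $u=u_0\cdots u_s$,

$$\hat\nu(u)=\pi F_u\mathbf 1,\qquad F_u=F_{u_0}\cdots F_{u_s},\qquad F_c=\sum_a\omega^{ca}Q_a. \tag{3}$$

Call $w$ *null* if $\hat\nu(w)=0$. The eigenvalues of the block channel matrix on $[-k,k]$ are the numbers $\hat\nu(w)$ with $w$ supported in $[-k,k]$ (cf. [15, Theorem 4]). So the invertibility assumption of [15] says that no check is null. We exclude only a much stronger degeneracy.

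**Definition 1.** A nonzero check $w$ is a *pad* if, for some $q$, it is supported in an interval of length $q$ and

$$\hat\nu\Big(\sum_j\epsilon_jw^{(qj)}\Big)=0\quad\text{for every nonzero finitely supported }\epsilon\in\{-1,0,1\}^{\mathbb Z}. \tag{4}$$

The noise is *pad-free* if no check is a pad.

For $M=2$ or $3$, condition (4) says that the parities $\sum_iw_iN_{i+qj}$, $j\in\mathbb Z$, are i.i.d. and uniform.

### 2-B. Construction of the List

Let $\mathcal M$ be the compact convex set of stationary laws. Write $\|\kappa-\kappa'\|_k$ for the $\ell_1$ distance between the marginals on $[-k,k]$, and metrize $\mathcal M$ by $d(\kappa,\kappa')=\sum_k2^{-k}\|\kappa-\kappa'\|_k$. Let $e(x^n)\in\mathcal M$ be the law of the periodic extension of $x^n$ with a uniformly random phase. Rescale $\Lambda$ to take values in $[0,1]$. Then, for rules of order $k\ge k_0$,

$$|r(\kappa,f)-r(\kappa',f)|\le\|\kappa-\kappa'\|_k. \tag{5}$$

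For fixed $m$ there are finitely many rules of order $m$, and edge effects are $O(1/n)$. By (H) we can therefore choose $m_n\to\infty$ so slowly that, for all large $n$ and every input $x$, with probability at least $1-n^{-2}$,

$$\|e(Z^n)-e(x^n)*\nu\|_{m_n}\le\frac1{m_n},\qquad \max_{f\text{ of order }m_n}\big|L(x,f(Z^n))-r(e(x^n),f)\big|\le\frac1{m_n}. \tag{6}$$

The list is built in four steps.

1. **Confidence set.** Let $\mathcal K_n=\{\kappa\in\mathcal M:\|e(Z^n)-\kappa*\nu\|_{m_n}\le1/m_n\}$.
2. **Order selection.** Let $k_n$ be the largest $k\in(k_0,m_n]$ for which there are $\kappa_1,\dots,\kappa_C\in\mathcal M$ such that every element of $\mathcal K_n$ is within $1/k$, in $\|\cdot\|_k$, of their convex hull. Fix such laws. If there is no such $k$, output an arbitrary reconstruction.
3. **Clustering.** For $t\ge0$, join $i,j\in\{1,\dots,C\}$ by an edge if $d(\kappa_i,\kappa_j)\le t$. A *cluster* is a connected component of this graph for some $t$.
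4. **Denoising.** For each cluster $B$, output $f_B(Z^n)$, where $f_B$ minimizes $\max_{j\in B}r(\kappa_j,f)$ over rules of order $k_n$.

Any two clusters are nested or disjoint, so the list has at most $2C-1$ entries.

The clusters are needed because two nearby candidates admit two explanations. They may approximate two different ergodic sources, in which case each needs its own rule. They may also be temporary regimes of one source, in which case a rule that is safe for both is needed. Section 3-B shows that the data cannot always settle this.

### 2-C. Universal Optimality

Our main result is the following.

**Theorem 1.** *Let the noise be as in (1).*

1. *If the noise is pad-free, then for every loss the $(2C-1)$-list denoiser of Section 2-B is universal. Moreover, for every stationary ergodic source $\mu$,*
$$\limsup_{n\to\infty}\ \min_{b^n\in\mathcal L(Z^n)}L(X,b^n)\le D(\mu)\quad\text{almost surely.}$$
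2. *If the noise has a pad, then for every $\ell$ there is a finite-window loss for which no $\ell$-list denoiser is universal.*
3. *If $C\ge2$ is a power of two, there are a pad-free $C$-state noise on $\mathbb Z_C$ and a single-letter loss, with $|\mathcal B|=2C-1$, for which no $(2C-2)$-list denoiser is universal.*

In the first case, a helper who sees both $X$ and $Z^n$ can bring the denoiser to the Bayes risk with $\lceil\log_2(2C-1)\rceil$ bits in total, whatever the block length.

**Example 1** (A single-letter condition). Suppose that the $M$ matrices $F_c$ are invertible. For any word $u$, the Cayley–Hamilton theorem expresses the identity as a linear combination of $F_u,\dots,F_u^C$. Since $\pi\mathbf 1=1$, some $\pi F_u^r\mathbf 1$ with $r\ge1$ is nonzero. Hence the noise is pad-free. This covers every irreducible aperiodic Markov noise with an invertible transition matrix, since then $F_c=\operatorname{diag}(\omega^{ca})_a\,P$.

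**Example 2** (Burst noise). The Gilbert–Elliott channel has two states, crossover probabilities $\varepsilon_G,\varepsilon_B$, and transition probabilities $P_{GB},P_{BG}\in(0,1)$. Here $F_0=P$ and $F_1=\operatorname{diag}(1-2\varepsilon_G,1-2\varepsilon_B)P$. Three reconstructions therefore suffice whenever $P_{GB}+P_{BG}\ne1$ and neither crossover probability equals $1/2$.

**Example 3** (Finitely dependent noise). If the noise is finitely dependent, the coefficient in (4) factors for large $q$, so every null check is a pad. Pad-freeness is then the same as invertibility of all block matrices. The two conditions differ only when the memory has infinite range.

The first part of Theorem 1 rests on the following result, proved in Appendix A.

**Theorem 2.** *If the noise is pad-free, then at most $C$ stationary ergodic sources have the same output law.*

The bound is attained for every $C$: under a lazy random walk on $\mathbb Z_C$, such as the one in Section 3-B, the $C$ constant signals have the same output law.

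*Proof of Theorem 1, part 1, assuming Theorem 2.* The noise is mixing, so $\eta=\mu*\nu$ is ergodic and hence extreme in $\mathcal M$. If $\kappa\in\mathcal M$ has output $\eta$, then so does almost every ergodic component of $\kappa$. By Theorem 2, the set $\Delta=\{\kappa\in\mathcal M:\kappa*\nu=\eta\}$ is the convex hull of at most $C$ laws.

Almost surely, $e(X^n)\to\mu$ and (6) holds for all large $n$. Fix such a realization. For large $n$ we have $e(X^n)\in\mathcal K_n$, and every $\kappa\in\mathcal K_n$ satisfies

$$\|\kappa*\nu-e(X^n)*\nu\|_{m_n}\le2/m_n.$$

Thus all limit points of sequences drawn from the sets $\mathcal K_n$ lie in $\Delta$. By compactness, $\sup_{\kappa\in\mathcal K_n}d(\kappa,\Delta)\to0$. Each fixed $k>k_0$ therefore passes the test of Step 2 eventually, and $k_n\to\infty$.

Choose probability weights $p_j$, depending on $n$, with

$$\Big\|e(X^n)-\sum_jp_j\kappa_j\Big\|_{k_n}\le1/k_n.$$

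Every subsequence has a further subsequence along which $p_j\to p_j^*$ and $\kappa_j\to\kappa_j^*$ for all $j$. Then $\mu=\sum_jp_j^*\kappa_j^*$. Since $\mu$ is extreme, the set $B=\{j:\kappa_j^*=\mu\}$ carries all of the limiting weight.

Distances within $B$ tend to zero, while distances from $B$ to its complement stay bounded below. So $B$ is eventually a cluster. For any fixed rule $f$, it follows from (5), (6) and Step 4 that, along the subsequence,

$$L(X,f_B(Z^n))\le\max_{j\in B}r(\kappa_j,f_B)+o(1)\le\max_{j\in B}r(\kappa_j,f)+o(1)=r(\mu,f)+o(1).$$

Taking the infimum over $f$ completes the proof. □

### 2-D. Channels with Intersymbol Interference

Let $Z=\Phi(X)+N$, where $N$ is pad-free and $\Phi$ is a sliding-block code under which every sequence has at most $d_0$ preimages. Every surjective sliding-block code of $\mathcal A^{\mathbb Z}$ has this property for some $d_0$ [7]. Then a list of size $2d_0C-1$ is universal.

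Indeed, distinct ergodic sources have disjoint sets of generic points. If $d$ of them have the same image under $\Phi$, then almost every sequence for that image has at least $d$ preimages, so $d\le d_0$. By Theorem 2, at most $d_0C$ ergodic sources share an output law. The construction and proof above now apply with $d_0C$ in place of $C$ and $(\Phi\kappa)*\nu$ in place of $\kappa*\nu$. In Step 4, the order of the rules is reduced by the radius of $\Phi$, so that (5) remains valid.

## 3. Lower Bounds on the List Size

### 3-A. Noise with a Pad

*Proof of Theorem 1, part 2.* Let $w$ be a pad supported in $[0,q)$. Put $y(x)=\operatorname{Re}\chi_w(x)$, and let $\sigma\in\{1/2,1\}$ be the mean of $y^2$ under the uniform i.i.d. law.

For $0<t\le1/2$, define the ergodic source $\mu_t$ by concatenating independent blocks of length $q$, each with density $1+ty$ relative to the uniform law, and applying a uniformly random phase. At phase zero, its Fourier coefficients are supported on the sums $\sum_j\epsilon_jw^{(qj)}$. By (4), the output is uniform i.i.d. for every $t$. Comparing supports shows that $w^{(s)}$ is such a sum only if $q$ divides $s$. Hence $y$ has mean $a(t)=\sigma t/q$ under $\mu_t$.

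For $t_1,\dots,t_{\ell+1}$ to be chosen, take

$$\mathcal B=\{a(t_1),\dots,a(t_{\ell+1})\},\qquad\Lambda(x,b)=b^2-2b\,y(x).$$

A constant rule gives $D(\mu_{t_j})\le-a(t_j)^2$.

Let $b^n$ be any function of $Z^n$, and write $\|b\|^2=n^{-1}\sum_ib_i^2$. Under the uniform source, $N$ is independent of $Z$. Since $w$ is null, $y(T^iX)=\operatorname{Re}\big(\chi_w(T^iZ)\overline{\chi_w(T^iN)}\big)$ has conditional mean zero given $Z$. By (H), there is $K$, depending only on the noise and $q$, such that the event

$$\frac1n\sum_{i=1}^nb_i\,y(T^iX)>Kt\|b\| \tag{7}$$

has probability at most $2e^{-3nt^2}$ under the uniform source.

Now consider $\mu_t$ with a given phase. The log-likelihood ratio of the blocks covering $[1,n+q]$, relative to the uniform source, is a sum of at most $n+3$ bounded i.i.d. terms of mean at most $t^2$. It is at most $2nt^2$ with probability tending to one. So (7) has probability $o(1)$ under $\mu_t$ as well.

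Consequently, under $\mu_t$, with probability tending to one every entry of an $\ell$-list has loss at least $\|b\|^2-2Kt\|b\|$. For $t=t_j$, universality requires an entry with loss at most $-a(t_j)^2/2$. That entry satisfies

$$\frac{\sigma^2}{4Kq^2}\,t_j\le\|b\|\le2Kt_j.$$

Choose the $t_j$ so that these $\ell+1$ intervals are disjoint. Whether the list has an entry with norm in a given interval depends only on $Z^n$, whose law does not depend on $j$. So the list has $\ell+1$ distinct entries with probability tending to one, a contradiction. □

### 3-B. Necessity of $2C-1$ Reconstructions

*Proof of Theorem 1, part 3.* Let $M=C=2^m$ and fix $0<\alpha<1$. Let $N$ be the stationary random walk on $\mathbb Z_M$ whose increments equal $0$ with probability $1-\alpha$ and are otherwise uniform. Its transition matrix has eigenvalues $1$ and $1-\alpha$, so it is pad-free by Example 1. Let $\rho$ be the ratio of its largest to its smallest transition probability.

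For $0\le i\le m$, let $G_i=2^i\mathbb Z_M$ and $h_i=|G_i|$. Let $\mathcal B$ consist of the $2M-1$ cosets of these subgroups, and set

$$\Lambda(x,b)=|b|+\Gamma\,1\{x_0\notin b\},\qquad\Gamma=M(M+1).$$

Call $b^n$ *$i$-good for $x$* if $L(x,b^n)\le h_i+1/10$. Fix an integer $J>200M\Gamma^2$, and $\delta>0$ with $(m+1)M^{J+2}\rho^J\delta<1$. Suppose that a universal $(2M-2)$-list denoiser exists.

*Step 1: a generic source is decodable up to its symmetry.* Let $\mathcal M_i\subset\mathcal M$ be the compact set of laws invariant under adding any constant in $G_i$. Let $S_i:\mathcal M\to\mathcal M_i$ average a law over these additions.

Given $\mu\in\mathcal M_i$, take words $v$ of prime lengths $p\to\infty$ that begin with $001$ and satisfy $e(v)\to\mu$. This is possible because periodic laws are dense in $\mathcal M$ [10]. Extend $v$ to a sequence by $x_{t+p}=x_t+2^i$. The resulting periodic laws are ergodic, lie in $\mathcal M_i$, and converge to $S_i\mu=\mu$.

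The difference sequence of $x$ has least period $p$. It can be read from the infinite output, by taking the most frequent output difference in each residue class modulo $p$. Thus $Z$ determines $X_0$ modulo $G_i$, and these laws satisfy $D\le h_i$.

The ergodic laws form a $G_\delta$ set [10], and $D$ is upper semicontinuous as an infimum of continuous functions. Hence the ergodic laws in $\mathcal M_i$ with $D<h_i+1/20$ form a dense $G_\delta$ subset of $\mathcal M_i$.

*Step 2: uniformity on open sets.* Let $E_{i,n_0}$ be the set of laws of $X$ in $\mathcal M_i$ with the following property: for all $n\ge n_0$ and $c\in\mathbb Z_M$, when the input is $X+c$, the list has an $i$-good entry with probability at least $1-\delta$.

These sets are closed. Adding a constant changes neither ergodicity nor $D$, so by universality their union over $n_0$ contains the dense $G_\delta$ of Step 1. By Baire's theorem, every nonempty open subset of $\mathcal M_i$ has a nonempty open subset contained in some $E_{i,n_0}$.

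Since $\mathcal M_i\subset\mathcal M_{i+1}$, we can successively choose integers $n_i$ and nonempty open subsets $U_i$ of $\mathcal M_i$ with

$$U_i\subset E_{i,n_i},\qquad S_iU_{i+1}\subset U_i.$$

Fix $\mu\in U_m$. As $S_iS_{i+1}=S_i$, we have $S_i\mu\in U_i$ for every $i$.

*Step 3: slips that cannot be detected.* Let $X\sim\mu$. Cut $\mathbb Z$ into intervals of length $s$, with an independent uniform phase. Let $\tau$ be constant on each interval, with independent uniform values in $G_i$. The law of $X+\tau$ belongs to $\mathcal M_i$ and tends to $S_i\mu$ as $s\to\infty$. Take $s$ so large that this law lies in $U_i$ for every $i$, and that $n=Js\ge\max_in_i$.

The window $[1,n]$ is cut into at most $J+1$ pieces. So $\tau$ has at most $M^{J+1}$ possible restrictions to it, and at most $J$ jumps. Since $N_1$ is uniform,

$$\Pr(z^n\mid x)\le\rho^J\Pr(z^n\mid x+c+\tau).$$

Now transmit $X$ itself. By a union bound over $(i,c,\tau)$, the probability that the list lacks an $i$-good entry for some $X+c+\tau$ is at most $(m+1)M^{J+2}\rho^J\delta<1$. We can therefore fix $x$, a phase and $z^n$ such that $\mathcal L(z^n)$ has an $i$-good entry for $x+c+\tau$, for every $i$, every $c$ and every $G_i$-valued $\tau$ that is constant on the pieces.

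*Step 4: counting entries.* Fix $i$ and $c$. Some entry $b^n$ is $i$-good for a fraction at least $1/(2M)$ of the choices of $\tau$. For uniformly random $\tau$, the loss $L(x+c+\tau,b^n)$ is a sum of independent contributions from pieces of length at most $n/J$. Its variance is thus at most $\Gamma^2/J$. Since $100\Gamma^2/J<1/(2M)$, Chebyshev's inequality shows that its mean is at most $h_i+1/5$.

The mean loss at time $t$ depends on how $b_t$ compares with the coset $x_t+c+G_i$:

- If $b_t$ equals the coset, it is $h_i$.
- If $b_t$ strictly contains the coset, it is at least $h_i+1$.
- If $b_t$ misses an element of the coset, it is at least $\Gamma/M\ge h_i+1$.

Hence $b_t=x_t+c+G_i$ for at least $4n/5$ values of $t$. No entry has this property for two different cosets $c+G_i$. There are $2M-1$ cosets, a contradiction. □

## 4. The Regret of a Single Denoiser

We return to the semi-stochastic setting of [15], with one reconstruction, a single-letter loss and $\mathcal B=\mathcal A$. The minimax regret against rules of order $k$ is

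$$R_n(k)=\min_{\hat X^n}\ \sup_x\ E\Big[L\big(x,\hat X^n(Z^n)\big)-\min_{f\text{ of order }k}L\big(x,f(Z^n)\big)\Big].$$

**Theorem 3.**

1. *If no check is null, then $R_n(k)\le O(n^{-1/2})$ for every loss and every fixed $k$. If some check is null, then there is a loss such that, for every sufficiently large fixed $k$,*
$$\liminf_{n\to\infty}\sqrt{\log n}\;R_n(k)>0.$$
2. *Consider a Gilbert–Elliott channel with $\Pr(N_0=1)=1/2$, $\varepsilon_G\ne\varepsilon_B$, $P_{GB}\ne P_{BG}$ and $P_{GB}+P_{BG}<1$. All of its block matrices are singular. For every fixed $k$, $R_n(k)\le O((\log n)^{-1/2})$ under every loss, and $R_n(k)=\Theta((\log n)^{-1/2})$ under Hamming loss.*

The $n^{-1/2}$ bound is essentially that of [15] and is included for comparison. The proof of Theorem 3 is in Appendix B.

An instance of part 2 is $\varepsilon_G=0.1$, $\varepsilon_B=0.7$, $P_{GB}=0.02$, $P_{BG}=0.01$. Here each $Z_i$ is independent of $X_i$. Nevertheless, letting $k$ grow slowly with $n$ gives a single denoiser whose regret vanishes. As in the proof of [15, Theorem 1], it attains the Bayes risk of every stationary source.

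The necessity argument of [15, Section 2-A] shows that a block marginal of the input cannot be recovered from the output marginal of the *same* length. This example shows that it may still be recoverable from longer ones.

## 5. Conclusion

For finite-state additive noise, a list size that is universal for all finite-window losses exists exactly when the noise is pad-free. In that case $2C-1$ reconstructions suffice, and this number cannot be reduced in general when $C$ is a power of two. For a single denoiser, invertibility of the block matrices marks the boundary between polynomial and at best logarithmic regret in the worst case over losses.

Several questions remain. We have not determined the largest necessary list size for other values of $C$. The converse for noise with a pad uses finite-window losses, and we have not characterized bounded lists for single-letter losses alone. The construction of Section 2-B is not claimed to be computationally efficient. Finally, the proof of Theorem 2 uses the one-dimensional structure of (1), so images would require another argument.

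## Appendix A. Proof of Theorem 2

We use the Skolem–Mahler–Lech theorem in the following form [2, Chapter 2].

**Fact 1.** *Let $a(g)=\sum_jp_j(g)\beta_j^g$ for integers $g\ge0$, where the $p_j$ are complex polynomials, the $\beta_j$ are nonzero, and no ratio $\beta_i/\beta_j$ with $i\ne j$ is a root of unity. Then $a$ is identically zero or has finitely many zeros.*

Choose $q\ge C$ divisible by the order of every root of unity that is a ratio of two nonzero eigenvalues of $P$. The entries of $P^{q(g+1)}$ then have the form in Fact 1, with the $\beta_j$ the distinct nonzero eigenvalues of $P^q$. The eigenvalue zero does not contribute because $q\ge C$.

We first bound the number $d$ of distinct $T^q$-invariant, $T^q$-ergodic laws $\mu_1,\dots,\mu_d$ that have a common output law. Let $\mathcal U$ be the set of words whose length is a multiple of $q$ and which end in $q$ zeros. A $T^q$-invariant law is determined by its Fourier coefficients on $\mathcal U$.

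**Lemma 1.** *If $u_1,\dots,u_r\in\mathcal U$ and the concatenation $u_1\cdots u_r$ is not null, then $\prod_{i=1}^r\hat\mu_j(u_i)$ does not depend on $j$.*

*Proof.* For $g=(g_1,\dots,g_{r-1})$, let $u(g)$ be the concatenation with $qg_i$ zeros inserted after $u_i$. By (3),

$$\hat\nu(u(g))=\pi F_{u_1}P^{qg_1}F_{u_2}\cdots P^{qg_{r-1}}F_{u_r}\mathbf 1.$$

This is nonzero at $g=0$, and Fact 1 applies in each variable separately. So it is nonzero at $(g_1,0,\dots,0)$ for all but finitely many $g_1$. For each such $g_1$, it is nonzero at $(g_1,g_2,0,\dots,0)$ for all but finitely many $g_2$, and so on.

At every $g$ obtained in this way, equality of the output laws implies that $\hat\mu_j(u(g))$ does not depend on $j$. Take the Cesàro limit in $g_{r-1}$, then in $g_{r-2}$, and so on down to $g_1$. The finitely many exceptions at each stage do not affect the limit. By the mean ergodic theorem for $T^q$, these limits split off the factors $\hat\mu_j(u_r),\hat\mu_j(u_{r-1}),\dots$ in turn. □

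**Lemma 2.** *If the noise is pad-free, then every $u\in\mathcal U$ has a continuation $v$ such that $uv$ is not null, where $v$ is a possibly empty concatenation of copies of $u$, $-u$ and the zero word of length $|u|$.*

*Proof.* This is clear if $u$ is a zero word. Otherwise (4) fails for $u$ with period $|u|$, for some nonzero $\epsilon$. Shift $\epsilon$ so that its first nonzero entry has index $0$. Negating $\epsilon$ conjugates the coefficient, so this entry may be taken to be $+1$. □

*Proof of Theorem 2.* By Lemmas 1 and 2, for each $u\in\mathcal U$ some positive power of $|\hat\mu_j(u)|$ does not depend on $j$. Hence neither does $|\hat\mu_j(u)|$.

Let $\Sigma$ be the set of $u\in\mathcal U$ for which this modulus is nonzero. It contains the zero words and is closed under negation. For $u\in\Sigma$, put

$$\theta(u)=\big(\hat\mu_j(u)/\hat\mu_1(u)\big)_{j=1}^d.$$

Since $\theta(-u)=\theta(u)^{-1}$, the finite products of these vectors form an abelian group $H$ under coordinatewise multiplication.

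For $h\in H$, choose a sequence of words of $\Sigma$ whose $\theta$-values have product $h$, and let $u_h$ be its concatenation. Let $v_h$ be the continuation of $u_h$ given by Lemma 2. It inherits from $u_h$ a factorization into words of $\Sigma$. By Lemma 1, the $\theta$-values of that factorization have product $h^{-1}$. By Lemma 1 again, $u_hv_{h'}$ is null whenever $h\ne h'$. Therefore

$$(\pi F_{u_h})(F_{v_{h'}}\mathbf 1)\ne0\quad\Longleftrightarrow\quad h=h'.$$

The vectors $\pi F_{u_h}\in\mathbb C^C$ are thus linearly independent, and $|H|\le C$. This last step is the classical rank bound for functions of Markov chains [5], applied to Fourier coefficients.

The $d$ coordinate maps are characters of $H$. They are distinct, because two different laws $\mu_j$ differ on some word of $\mathcal U$, and that word must lie in $\Sigma$. Hence $d\le|H|\le C$.

Finally, consider $d$ distinct $T$-ergodic sources with a common output law. The $j$-th is $q^{-1}\sum_{t=0}^{q-1}T^t\mu_j$ for some $T^q$-ergodic $\mu_j$. Each $(T^t\mu_j)*\nu$ is $T^q$-ergodic, since the noise is mixing. By uniqueness of the ergodic decomposition of the common output, we may replace each $\mu_j$ by a translate so that $\mu_j*\nu=\mu_1*\nu$. The $\mu_j$ are distinct because their averages are, so $d\le C$. □

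## Appendix B. Proof of Theorem 3

Below, $K$ and $c$ denote positive constants that may change from line to line. They do not depend on $n$, $m$ or $\varepsilon$.

### The lower bound

As in [13], we perturb a source for which two decisions are tied.

Take a null check $w$ with support of minimum size, translated so that $w_0\ne0$. Let $k$ be any integer such that $w$ is supported in $[-k,k]$. Deleting the coordinate $w_0$ leaves a check that is not null. So there is a real function $\phi$ on $\mathcal A$ with

$$\zeta=E[\phi(N_0)\chi_w(N)]\ne0.$$

Since $w$ is null, we may assume that $E\phi(N_0)=0$. Take any loss with $\Lambda(x,b)-\Lambda(x,0)=\phi(-x_0)$ for all $b\ne0$. For the channels of part 2, $w$ has a single nonzero entry, and Hamming loss qualifies with $\phi(a)=(-1)^a$ and any $k\ge0$.

Write $E_0$ for expectation under the uniform i.i.d. source, for which $Z$ is uniform i.i.d. and independent of $N$. Let $f_0$ be a Bayes rule of order zero for this source. Let $\psi(z)$ be its conditional risk given $Z_0=z$, and put $D_0=E_0\psi(Z_0)$. All decisions are tied when $Z_0=0$, and we take $f_0(0)=0$.

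*Two priors.* Divide $[1,n]$ into cells of length $3m$, with fewer than $3m$ positions left over. Here $m=\lceil K\log n\rceil$ is chosen so that the bound in (M), for $n$ intervals, is at most $1/n$. Call the middle third of a cell its *core*.

In each cell choose a set $\mathcal J$, with $cm\le|\mathcal J|\le m$, such that the checks $w^{(j)}$, $j\in\mathcal J$, have disjoint supports inside the core. For $0<\varepsilon<1$, put

$$u(x)=\frac{\varepsilon}{\sqrt m}\sum_{j\in\mathcal J}\operatorname{Re}\Big(\frac{\zeta}{|\zeta|}\chi_w(T^jx)\Big),\qquad\rho_\pm=\frac{1\pm u+u^2}{1+E_0u^2},\qquad\bar\rho=\frac{\rho_++\rho_-}2.$$

Draw one fair sign. Given the sign, draw the cells independently with density $\rho_\pm$, and all other coordinates uniformly. Since $E_0u^4\le3\varepsilon^4$, the Cauchy–Schwarz inequality gives

$$|E_0[\bar\rho\,W]-E_0W|\le K\varepsilon^2\sqrt m\quad\text{whenever }\operatorname{Var}_0W=O(m). \tag{8}$$

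*The loss of an arbitrary denoiser.* Fix a cell $I$. By (M), at a cost of $1/n$ in total variation, we may treat the noise on $I$ and on each of the other cores as independent. The output on a core has the same law for both signs, because $u$ involves only null checks. The output off the cores and outside $I$ is uniform and independent of the rest. So the output outside $I$ is merely an independent randomization, and the input on $I$ has density $\bar\rho$.

Let $V$ be the total loss on $I$ of a decision based on the output on $I$. Then $V\ge3mD_0+W$, where

$$W=V-E_0[V\mid Z]+\sum_{i\in I}\big(\psi(Z_i)-D_0\big).$$

Under $E_0$, the variable $W$ has mean zero, and it has variance $O(m)$ by (M). By (8), every denoiser has expected loss on $I$ at least

$$3mD_0-K\varepsilon^2\sqrt m-O(m/n). \tag{9}$$

*The loss of a rule that knows the sign.* Let $f_\pm$ agree with $f_0$ when $z_0\ne0$. When $z_0=0$, let it output $1$ with probability $(1\mp\operatorname{Re}\chi_w(z))/2$, and $0$ otherwise. This is a mixture of rules of order $k$, so its loss bounds the best such loss from above. Apart from edge effects, its total loss on $I$ is $W_1\mp W_2/2$, where

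$$W_1=\sum_{i\in I}\Big[\Lambda(T^iX,f_0(Z_i))+\tfrac12\,1\{Z_i=0\}\phi(N_i)\Big],$$

$$W_2=\sum_{i\in I}1\{Z_i=0\}\,\phi(N_i)\operatorname{Re}\chi_w(T^iZ).$$

Averaged over the sign, its expectation is

$$E_0[\bar\rho\,W_1]-\frac{E_0[uW_2]}{2(1+E_0u^2)}.$$

By (8), the first term is at most $3mD_0+K\varepsilon^2\sqrt m$.

To evaluate the second, write $\chi_w(T^jX)=\chi_w(T^jZ)\overline{\chi_w(T^jN)}$. If $i\ne j$, the supports of $w^{(i)}$ and $w^{(j)}$ differ in at least two places, hence in some place other than $i$. Averaging over $Z$ at that place annihilates the $(i,j)$ term. The diagonal terms give

$$E_0[uW_2]=\frac{\varepsilon|\mathcal J|\,|\zeta|}{\sqrt m}\,E_0\big[1\{Z_0=0\}(\operatorname{Re}\chi_w(Z))^2\big]\ge c\varepsilon\sqrt m.$$

Compare with (9), fix $\varepsilon$ small enough, and sum over the cells. We obtain $R_n(k)\ge c/\sqrt m-O(m/n)$, as required.

### The upper bounds

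Put $A_w(x)=n^{-1}\sum_{i=1}^n\chi_w(T^ix)$. Up to $O(1/n)$, the expected loss of a rule of order $k$ is a fixed linear combination of the $A_w(x)$ with $w$ supported in $[-k,k]$. By (H), the actual loss differs from its expectation by $O(n^{-1/2})$ in mean.

Suppose that each such $A_w(x)$ can be estimated with mean absolute error at most $\delta_n$, uniformly in $x$. There are finitely many rules, so using the one with the smallest estimated loss gives

$$R_n(k)\le K(\delta_n+n^{-1/2}). \tag{10}$$

If $w$ is not null, let $\hat A_w$ be the average of $\chi_w(T^iZ)/\hat\nu(w)$ over the observed windows. By (H), its mean absolute error is $O(n^{-1/2})$. This proves the first assertion of part 1.

For part 2, write the conditional mean of $(-1)^{N_i}$, given the state, as $\beta\xi$. Here $\beta\ne0$, and $\xi$ is a function of the state with mean $0$ and variance $1$. The stationary distribution is not uniform, so the sign of $\xi$ can be chosen to make $\gamma=E\xi^3$ positive.

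In the basis $(1,\xi)$, multiplication by $\xi$ and the transition operator are

$$\Xi=\begin{pmatrix}0&1\\1&\gamma\end{pmatrix},\qquad\Omega=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad\lambda=1-P_{GB}-P_{BG}>0.$$

Identify a binary check with its support $S=\{t_1<\dots<t_r\}$. Then $\hat\nu(S)$ is $\beta^r$ times the upper left entry of

$$\Xi\,\Omega^{t_2-t_1}\,\Xi\cdots\Omega^{t_r-t_{r-1}}\,\Xi.$$

All entries of these matrices are nonnegative, so

$$|\hat\nu(S)|\ge|\beta|^r\gamma^{r-2}\lambda^{t_r-t_1}\qquad(r\ge2). \tag{11}$$

The null checks are thus exactly the singletons. It remains to estimate $A_{\{0\}}(x)$.

We use a Riesz product with imaginary coefficients, a device of Salem and Zygmund [12]:

$$G(x)=\frac1{\sqrt m}\operatorname{Im}\prod_{t=1}^m\Big(1+\sqrt{-1}\,\frac{(-1)^{x_t}}{\sqrt m}\Big)=\frac1m\sum_{t=1}^m(-1)^{x_t}+\sum_{\substack{S\subset[1,m]\\|S|\ge3}}c_S\chi_S(x).$$

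Here $|c_S|\le1$ and $|G|\le\sqrt{e/m}$. Averaging over shifts gives

$$\Big|A_{\{0\}}(x)+\sum_Sc_SA_S(x)\Big|\le\sqrt{e/m}+O(m/n).$$

By (M) and (11), each $\hat A_S$ with $S\subset[1,m]$ and $|S|\ge3$ has mean absolute error at most $e^{Km}/\sqrt n$. There are at most $2^m$ such sets. The estimator $-\sum_Sc_S\hat A_S$ therefore has mean absolute error at most

$$\sqrt{e/m}+O(m/n)+e^{Km}/\sqrt n.$$

Taking $m=\lfloor c\log n\rfloor$ with $c$ small gives $\delta_n=O((\log n)^{-1/2})$, and (10) completes the proof. □
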